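# Sharing Links among Counting Queues without Knowing the Demand

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a cache network of counting queues, identical responses merge when they meet. Existing designs split each link among request types at fixed rates, computed from known demand. We ask how well links can be shared dynamically when the demand is unknown. We assume Poisson requests, exponential transmission times, and an arbitrary fixed content placement. We give a distributed token protocol that uses no information about demand or topology. It is stable under every demand, and its tokens form a product-form Kelly network. For every $\delta\in(0,1)$, with its one parameter set from $\delta$, its mean delay is at most $24/\delta$ times that of any causal policy, even a centralized one that knows the demand, whose links are slower by a factor $1-\delta$. At equal speeds, its mean backlog is at most 16 times the optimum plus 6 per request type. Similar bounds hold for convex backlog costs of polynomial growth. In contrast, the best fixed rates can lose a factor proportional to the path length. We also show that, in mean backlog, sharing each link in proportion to the counters is never worse than the best fixed rates.**

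***Index Terms*—cache networks, counting queues, Kelly networks, window flow control, resource augmentation**

## I. Introduction

Li and Ioannidis [1] introduced cache networks of *counting*, or M/M/1c, queues. Responses of the same type that meet at a link merge into one packet, and a counter records how many responses the packet represents. Merging keeps the network stable under any demand. It also destroys the product form of the earlier Kelly cache networks [2].

In [1], every link is divided among request types once and for all. The shares are computed centrally, together with the content placement, from known request rates. This raises a question. *Must the network know the demand in order to share its links well?* One can ask this relative to the best fixed shares. One can also ask it relative to the best policy of any kind, which may observe every queue and reassign every link at every instant.

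We answer both versions. All results concern exponential transmission times and an arbitrary fixed placement. Requests are Poisson unless stated otherwise.

- For mean backlog, giving each type a share of the link proportional to its counter is at least as good as every fixed assignment. This holds link by link (Thm. 1).
- We give a token protocol in which a source knows only its own cost function and its own outstanding tokens. A link knows only its own rate and a parameter $\theta$. The protocol is stable under every demand, and its tokens have a product-form distribution (Thm. 2).
- Our main result is that this protocol is near-optimal among all causal policies (Thm. 3). Its mean backlog is within a factor $24/\delta$ of the optimum for links slower by a factor $1-\delta$. At equal speeds, it is at most 16 times the optimum plus 6 per type. For convex backlog costs of degree $k$, the factors become $O_k(\delta^{-k})$ and $O_k(1)$, the latter again with an additive term per type. No factor depends on the topology, path lengths, link rates, or demand.
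- Fixed shares admit no such guarantee. With paths of at most $\ell$ links and a set $\mathcal R$ of types, they lose a factor $\Theta(\min\{\ell,|\mathcal R|\})$ in the worst case, over instances whose optimal mean backlog is at least $|\mathcal R|$ (Thm. 4).

Technically, we need the congestion signal to be large and the queues that hold content to be short. We obtain both by returning tokens through slightly slower copies of the links, while preserving the product form. A counting identity then compares the number of tokens with the cost of an optimal policy. A log-concavity property of the product form controls the correlation between a packet's counter and its delay.

Sec. II discusses earlier work, and Sec. III gives the model and a lower bound. Sec. IV presents the policies and their guarantees. Sec. V concludes, and the longer proofs are in the Appendix.

## II. Related Work

The designs in [1], [2] use fixed service rates, and their guarantees compare only with other such designs. A single path of counting queues with fixed rates is the asymmetric inclusion process of Reuveni et al. [3], [4]. That process has no competition between types.

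On one link, merging gives pull-based broadcast scheduling. The square-root rule for known demand is due to Ammar and Wong [5]. Edmonds and Pruhs [6] studied sharing in proportion to outstanding requests, for one server with adversarial input and extra speed. Thm. 1 uses their rule at every link.

The backlog of a type is its version age at the destination, in the sense of Yates [7]. For age of information, constant-factor policies are known in single-hop networks [8], and our lower bound adapts the throughput argument used there. Optimal multi-hop policies are known for a single flow [9]. For many flows, Tripathi et al. [10] optimize over stationary randomized policies and propose dynamic heuristics. They also show, on a line with interference, that stationary policies can lose a factor of its length. Thm. 4 is an analogue for wired links. We know of no earlier demand-oblivious policy for many merging flows whose guarantee is independent of the network.

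Without merging, and with known feasible rates, delay bounds linear in the path length are available [11], [12]. Khanna [13] uses product forms to obtain network-independent ratios for speed scaling. In our problem, the packet rates must themselves be discovered, and the cost of a packet depends on its random counter.

The closest technique is that of Walton [14]. He controls a Kelly network by product-form congestion windows, and shows that throughputs maximize a utility in a limit where the queues become congested. We borrow his control mechanism. For linear costs, the relevant utility is the potential delay of Massoulié and Roberts [15]. Slower virtual queues are also a known device [16], [17]. Our contribution is to combine these ideas with merging and to prove a non-asymptotic bound on delay against all policies.

## III. Problem Formulation

### A. System Model

*1) Caches and Routes:* We follow [1] and fix any placement of items in caches. Requests of type $r\in\mathcal R$ form independent Poisson processes of rates $\lambda_r>0$. Requests travel instantly and use no bandwidth. Each creates a response at the first node on its path that stores the item. We call this node the *source* of $r$.

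The response returns along a simple route $p_r$ of links. Types with empty routes are discarded. Link $e\in E$ has rate $\mu_e>0$, and $\mathcal R_e$ is the set of types that use it. The mean delay of type $r$ in an otherwise empty network is
$$d_r=\sum_{e\in p_r}1/\mu_e .$$

*2) Queues and Policies:* Link $e$ has a counting queue for each $r\in\mathcal R_e$, with counter $n_e^r$. When this queue completes a transmission, all $n_e^r$ responses join the next queue on $p_r$, or are delivered.

A *policy of speed* $\sigma\in(0,1]$ chooses rates $\mu_e^r(t)\ge0$ with $\sum_r\mu_e^r(t)\le\sigma\mu_e$. A nonempty queue completes with intensity $\mu_e^r(t)$. The policy may be randomized, know all parameters, and use the entire past of the network. It cannot see the future. A policy is *static* if its rates are constant, as in [1].

*3) Costs:* The *backlog* of type $r$ is $N_r=\sum_{e\in p_r}n_e^r$. Starting from the empty network, a policy has cost
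$$C=\limsup_{t\to\infty}\frac1t\int_0^t\sum_r\mathbb E\,c_r(N_r(u))\,du .$$
We write $\mathrm{OPT}_\sigma$ for the infimum of $C$ over policies of speed $\sigma$.

**Assumption 1.** *There is a $k\ge1$ such that each $c_r:\mathbb R_+\to\mathbb R_+$ is convex, is linear on $[0,1]$, has $c_r(0)=0$ and $c_r(1)\ge1$, and satisfies $c_r(\beta y)\le\beta^kc_r(y)$ for all $\beta\ge1$ and $y\ge0$.*

The condition $c_r(1)\ge1$ fixes a common unit of cost. The functions $\omega_r\max\{y,y^k\}$, with $\omega_r\ge1$, give weighted $k$-th moments of the backlogs.

*Linear costs* means $c_r(y)=y$ for all $r$. Then $C$ is the mean backlog, which is proportional to the mean delay by Little's law. It is also the objective of [1] with linear queue costs. For nonlinear costs we differ from [1], since we charge the backlog of a type rather than each of its counters.

### B. Static Policies

Under a static policy, a response spends an exponential time of mean $1/\mu_e^r$ at link $e$. The mean counter is therefore $\lambda_r/\mu_e^r$. By Cauchy–Schwarz, the best static policy of speed 1 has linear cost
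$$C_{\rm stat}=\sum_{e}\frac1{\mu_e}\Big(\sum_{r\in\mathcal R_e}\sqrt{\lambda_r}\Big)^2 .\tag{1}$$
A minimum service rate, as imposed in [1], can only increase this value.

### C. A Lower Bound for All Policies

Let $\Psi_\sigma$ be the value of the convex program
$$\min_{M}\ \sum_r c_r(M_r)\tag{2a}$$
$$\text{s.t.}\quad M_r\ge\frac{\lambda_rd_r}{\sigma}\ \ \forall r,\qquad \sum_{r\in\mathcal R_e}\frac{\lambda_r}{1+2M_r}\le\sigma\mu_e\ \ \forall e.\tag{2b}$$
The first constraint says that transmissions take time. The second says that a small backlog requires frequent packets.

**Lemma 1.** *Under Assumption 1, $\mathrm{OPT}_\sigma\ge\Psi_\sigma$.*

The proof is in Appendix A. None of our policies solves (2); it is used only in the analysis.

## IV. Main Results

### A. Matching the Best Static Policy

Let $n_e=\sum_r n_e^r$. *Proportional sharing* sets $\mu_e^r(t)=\mu_e n_e^r/n_e$, with $0/0=0$.

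**Theorem 1.** *Let $A_r(t)$ count the type-$r$ requests up to time $t$. The requests need not be Poisson, provided $\bar\lambda_r=\mathbb EA_r(t)/t$ is finite. Under proportional sharing, for every link $e$ and every $t>0$,*
$$\frac1t\int_0^t\mathbb E\,n_e(u)\,du\le\frac1{\mu_e}\Big(\sum_{r\in\mathcal R_e}\sqrt{\bar\lambda_r}\Big)^2 .$$
*In particular, for Poisson requests and linear costs, $C\le C_{\rm stat}$.*

*Proof.* Let $\langle\cdot\rangle$ denote expectation averaged over $[0,t]$. Responses of type $r$ cross $e$ at rate $\mu_e(n_e^r)^2/n_e$, and each crosses at most once. Hence $\langle (n_e^r)^2/n_e\rangle\le\bar\lambda_r/\mu_e$. By Cauchy–Schwarz, $\langle n_e^r\rangle\le(\bar\lambda_r\langle n_e\rangle/\mu_e)^{1/2}$. Sum over $r$ and solve for $\langle n_e\rangle$, which is finite. ∎

For linear costs, the rates computed in [1] can thus be discarded at no loss. Competing with dynamic policies takes more work.

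### B. The Token Protocol

Fix $\theta\in(0,1)$. Each link $e$ keeps two FIFO stations for tokens. The *real* station $e$ has exponential service of rate $\nu_e=\mu_e$. The *shadow* station $e'$ has exponential service of rate $\nu_{e'}=\theta\mu_e$. A shadow station is only a list and a timer. Tokens carry no content and, like requests, use no bandwidth.

If $p_r=(e_1,\dots,e_L)$, a token of type $r$ makes the tour
$$J_r=(e_1,\dots,e_L,e_L',\dots,e_1')$$
and is then destroyed at its source. Let $W_r$ be the number of type-$r$ tokens. Put
$$h_r=c_r^{-1},\qquad a_r(m)=\frac1{1+h_r(m)} .$$
For linear costs, $a_r(m)=1/(1+m)$.

> **Algorithm 1: Token protocol**
>
> 1. When a response of type $r$ is created, it joins its first counting queue. With probability $a_r(W_r)$, the source also creates a token.
> 2. If the first token at real station $e$ has type $r$, link $e$ gives its whole rate to the counting queue of type $r$. The token and the contents of that queue leave together. If that queue is empty, the token still waits for its exponential time.
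> 3. Shadow stations serve tokens and move no responses.

This is a policy of speed 1. The tokens evolve independently of the counters.

We say that a response is *covered* by the first token of its type created at or after its own creation. By step 2 and induction along the route, a response is never upstream of its token. It is therefore delivered by the time that token leaves the last real station.

The following intuition is not used in the proofs. With linear costs and about $W$ tokens, a type sends packets at rate $\xi\approx\lambda/W$, and about $W$ responses wait for the next token. Little's law equates $W/\xi\approx\lambda/\xi^2$ with the sum of the delays along the tour. This is the optimality condition for minimizing $\sum_r\lambda_r/\xi_r$ under capacity constraints, with delays as prices. Since shadow stations are slower, tokens incur most of this delay there, where they hold up no responses.

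### C. Product Form and Stability

A token state is $\mathbf s=(s_j)$, where $s_j$ is the ordered list of types at station $j$. Let $\alpha_r(m)=\prod_{i=0}^{m-1}a_r(i)$.

**Theorem 2.** *Under Assumption 1, for all request rates, the token process is positive recurrent, with stationary distribution*
$$\pi(\mathbf s)\propto\prod_j\nu_j^{-|s_j|}\prod_r\lambda_r^{W_r(\mathbf s)}\alpha_r(W_r(\mathbf s)).\tag{3}$$
*Every $W_r$ has finite moments of all orders. The joint process of tokens and counters is also positive recurrent.*

The proof is in Appendix B. From now on, expectations for the protocol are stationary. We write $w_r=\mathbb EW_r$ and $w=\sum_rw_r$.

### D. Near-Optimality

Two lemmas lead to the guarantee. The first compares the tokens with any feasible vector of packet rates.

**Lemma 2.** *Let $\sigma\in(0,1]$, and let $\xi_r\ge0$ satisfy $\sum_{r\in\mathcal R_e}\xi_r\le\sigma\mu_e$ for all $e$. Then*
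$$\sum_r\frac{\xi_r}{\lambda_r}\,\mathbb E\Big[\frac{W_r}{a_r(W_r-1)}\Big]\le\Big(1+\frac1\theta\Big)\sum_r\xi_rd_r+\frac\sigma\theta\,w,\tag{4}$$
*where the ratio in brackets is $0$ when $W_r=0$.*

The second bounds the backlog by the tokens. We write $O_k(\cdot)$ when the implied constant depends only on $k$.

**Lemma 3.** *Under Assumption 1,*
$$\mathbb E\,c_r(N_r)=O_k\Big(w_r+c_r\Big(\frac{\lambda_rd_r}{1-\theta}\Big)\Big).\tag{5}$$
*For linear costs,*
$$\mathbb EN_r\le2w_r+\frac{4\lambda_rd_r}{1-\theta}.\tag{6}$$

These are proved in Appendices C and E. Let $C_\theta$ denote the cost of Algorithm 1.

**Theorem 3.** *Consider any network, placement, and Poisson demand, with costs satisfying Assumption 1.*

*(a) Let $\delta\in(0,1)$ and $\theta=\sqrt{1-\delta}$. Then $C_\theta=O_k(\delta^{-k})\,\mathrm{OPT}_{1-\delta}$. For linear costs,*
$$C_\theta\le\frac{24}{\delta}\,\mathrm{OPT}_{1-\delta}.$$

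*(b) We have $C_{1/2}=O_k\big(\mathrm{OPT}_1+\sum_rc_r(1)\big)$. For linear costs,*
$$C_{1/2}\le16\,\mathrm{OPT}_1+6|\mathcal R| .$$

*All four bounds also hold with $\Psi$ in place of $\mathrm{OPT}$.*

The proof is in Appendix F. For linear costs, part (b) gives a ratio of at most 22 at equal speeds whenever $\mathrm{OPT}_1\ge|\mathcal R|$. It also gives
$$\Psi_1\le\mathrm{OPT}_1\le16\Psi_1+6|\mathcal R|,$$
so program (2) estimates the best dynamic cost of any placement. The protocol does not have to be retuned for different placements.

### E. The Price of Static Rates

**Theorem 4.** *Let costs be linear, and let routes have at most $\ell$ links. Then*
$$C_{\rm stat}\le\min\big\{|\mathcal R|\,\mathrm{OPT}_1,\ \ell\,(2\,\mathrm{OPT}_1+|\mathcal R|)\big\}.$$
*For every $\ell$ and $|\mathcal R|$, there is an instance with $\mathrm{OPT}_1\ge|\mathcal R|$ and*
$$C_{\rm stat}\ge\tfrac1{15}\min\{\ell,|\mathcal R|\}\;C_{1/2}.$$

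The proof is in Appendix G. The token protocol can thus improve on optimally chosen static rates by an unbounded factor, using the same links and no knowledge of the demand.

## V. Conclusion

Links shared by counting queues can be scheduled well without knowing the demand. For mean backlog, the counters alone suffice to match the best static rates. Tokens and shadow stations give a constant-factor guarantee against all causal policies, up to either extra speed or an additive term per type.

We have not shown that this last qualification is necessary, and we do not know whether proportional sharing has a comparable guarantee. We have also taken the placement as given. Program (2) is a natural objective for choosing it when links are shared dynamically.

## Appendix

### A. Proof of Lemma 1

Take a policy of speed $\sigma$ with finite cost $C$. Since $c_r(y)\ge y$, there is a sequence $t\to\infty$ along which every $\mathbb EN_r(t)$ is bounded and $t^{-1}\int_0^t\mathbb EN_r\,du$ converges to some $M_r$. Jensen's inequality gives $\sum_rc_r(M_r)\le C$. We verify (2b), taking limits along this sequence.

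Fix $r$ and $e\in p_r$. Let $U\le N_r$ count the type-$r$ responses that have not yet crossed $e$. Let $B_1,\dots,B_Q$ be the counters of the type-$r$ packets that cross $e$ by time $t$. Then
$$\lambda_rt-O(1)=\mathbb E\sum_iB_i=\mathbb E\int_0^t\mu_e^r n_e^r\,du\le\sigma\mu_e\int_0^t\mathbb En_e^r\,du .$$
Dividing by $\sigma\mu_et$ and summing over $e\in p_r$ gives $M_r\ge\lambda_rd_r/\sigma$.

An arrival increases $U^2$ by $2U+1$. A crossing with counter $B\le U$ decreases it by $2UB-B^2\ge B^2$. Hence
$$\mathbb E\sum_iB_i^2\le\lambda_r\int_0^t(2\,\mathbb EN_r+1)\,du .$$
By Cauchy–Schwarz, $(\mathbb E\sum_i B_i)^2\le\mathbb EQ\cdot\mathbb E\sum_i B_i^2$. Therefore $\liminf\mathbb EQ/t\ge\lambda_r/(1+2M_r)$. The expected number of packets of all types crossing $e$ is at most $\sigma\mu_et$, which gives the second constraint. ∎

### B. Proof of Theorem 2

Let $\mathbf s^+$ be obtained from $\mathbf s$ by inserting a type-$r$ token at any position of a station $j\in J_r$. The weights (3) satisfy
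$$\pi(\mathbf s^+)\,\nu_j=\pi(\mathbf s)\,\lambda_ra_r(W_r(\mathbf s)).\tag{7}$$

*Invariance.* Consider the following reversed chain. Tokens are created at rate $\lambda_ra_r(W_r)$, at the head of the last station of their tour. At rate $\nu_j$, station $j$ moves its last token to the head of that token's previous station, or destroys it if there is none.

By (7), each transition of the token process has the same $\pi$-flux as the opposite transition of this chain. The two chains have the same total rate in every state. Kelly's lemma [18, Thm. 1.13] shows that $\pi$ is invariant. Both chains can reach the empty state from anywhere, so the token process is irreducible. Its rates are bounded.

*Summability.* We use an integral representation in the style of [19]. Let $y_j$ be independent exponentials of rates $\nu_j$, and put $S_r=\sum_{j\in J_r}y_j$. The lists at $j$ that have $m_{jr}$ tokens of each type $r$ contribute
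$$\frac{(\sum_rm_{jr})!}{\prod_rm_{jr}!}\,\nu_j^{-\sum_rm_{jr}}=\mathbb E\prod_r\frac{y_j^{m_{jr}}}{m_{jr}!}.$$
By the multinomial theorem, the total weight of the states with $W_r=m_r$ for all $r$ is
$$\mathbb E\prod_r\alpha_r(m_r)\frac{(\lambda_rS_r)^{m_r}}{m_r!}.\tag{8}$$
The sum of all weights is thus $\mathbb E\prod_rF_r(\lambda_rS_r)$, where $F_r(z)=\sum_m\alpha_r(m)z^m/m!$.

Since $a_r(m)\to0$, we have $F_r(z)=O(e^{\eta z})$ for every $\eta>0$. The sum is therefore finite for all request rates. Applying this with $2\lambda_r$ in place of $\lambda_r$ gives $\mathbb E2^{W_r}<\infty$.

*Counters.* Let $Y_r$ count the type-$r$ responses not yet covered. Add to the state the counters, the $Y_r$, and the number of responses covered by each token. This gives a countable Markov chain.

Excursions of the token process from its empty state are i.i.d. with finite mean length. With a fixed positive probability, an excursion consists of one request of each type followed by the completion of all tours. Since $a_r(0)=1$, such an excursion covers and delivers every response. The entirely empty state thus has finite mean return time. ∎

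It follows that $C_\theta=\sum_r\mathbb Ec_r(N_r)$ in the stationary regime.

### C. Proof of Lemma 2

A state with a marked type-$r$ token at station $j$ corresponds to a state $\mathbf s$ together with one of $|s_j|+1$ insertion positions. Divide (7) by $\nu_ja_r(W_r(\mathbf s))$, and sum over these pairs and over $j\in J_r$. This gives
$$\mathbb E\Big[\frac{W_r}{a_r(W_r-1)}\Big]=\lambda_r\sum_{j\in J_r}\frac{1+\mathbb E|s_j|}{\nu_j}.$$
Multiply by $\xi_r/\lambda_r$ and sum over $r$. The constant terms give $(1+1/\theta)\sum_r\xi_rd_r$. The coefficient of each $\mathbb E|s_j|$ is at most $\sigma/\theta$, and $\sum_j\mathbb E|s_j|=w$. ∎

### D. The Delay and Size of a Typical Token

In Appendices D and E we fix a type $r$ and omit its index. We write $a=a(W)$ and $Z=Y+1$, and $w$ stands for $w_r$. The function $h$ is concave and subadditive, and $h(y)\le y/c(1)\le y$.

Let $\mathbb E^{\rm tok}$ be the Palm expectation for a typical token of this type, that is, the long-run average over its tokens [20]. Under $\mathbb E^{\rm tok}$, $Z$ is the number of responses the token covers. Let $T$ be the total time the token spends at real stations.

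**Lemma 4.** *For every $q\ge1$, $(\mathbb E^{\rm tok}T^q)^{1/q}\le\Gamma(q+1)^{1/q}\,d/(1-\theta)$.*

*Proof.* Fix $e\in p_r$. Consider type-$r$ tokens that reach real station $e$ while the other tokens are in state $\mathbf s$. They arrive at stationary rate $\pi(\mathbf s)\lambda a(W(\mathbf s))$. This is immediate if $e$ is the first station. Otherwise it follows from (7), with the token at the head of the previous station. An arriving token thus sees a distribution proportional to $\pi(\mathbf s)a(W(\mathbf s))$.

Under this distribution, condition on the concatenated list $s_es_{e'}$ and on all other stations. This fixes the number of tokens of every type. Every cut of the concatenation gives a valid state, and the cut with $|s_e|=i$ has weight proportional to $\theta^i$. Hence $\mathbb P(|s_e|\ge i)\le\theta^i$ for all $i$.

The token stays at $e$ for $|s_e|+1$ independent exponential services. Its sojourn is therefore stochastically smaller than an exponential of rate $(1-\theta)\mu_e$. Minkowski's inequality over $e\in p_r$ completes the proof. ∎

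**Lemma 5.** $\mathbb E[a]\,\mathbb E[1/a]\le2$.

*Proof.* We use two classical facts. Linear images of finite measures with log-concave densities have log-concave densities [21]. If $f$ is a log-concave density on $\mathbb R_+$, then $u_m=\int y^mf(y)\,dy/m!$ is a log-concave sequence [22].

For any type $r'$, the ratio $F_{r'}'(z)/F_{r'}(z)$ is the mean of $a_{r'}(m)$ under weights proportional to $\alpha_{r'}(m)z^m/m!$. These distributions increase stochastically in $z$, and $a_{r'}$ decreases. So $F_{r'}$ is log-concave on $\mathbb R_+$. Consequently,
$$\prod_je^{-\nu_jy_j}\prod_{r'\ne r}F_{r'}(\lambda_{r'}S_{r'})$$
is a log-concave integrable function on the positive orthant. Normalize it, and let $f$ be the resulting density of $S_r$. Then $f$ is log-concave, and (8) gives $\mathbb P(W=m)\propto\alpha(m)\lambda^mu_m$. Thus
$$\mathbb P(W=m+1)=\mathbb P(W=m)\,a(m)\,g(m),$$
where $g(m)=\lambda u_{m+1}/u_m$ is non-increasing.

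Summing this identity gives $\mathbb E[a\,g(W)]\le1$. Dividing it by $a(m)$ before summing gives
$$\mathbb Eg(W)=\mathbb E\big[\mathbf 1_{\{W\ge1\}}/a(W-1)\big].$$
Both $a$ and $g$ are non-increasing, so Chebyshev's association inequality yields $\mathbb Ea\cdot\mathbb Eg(W)\le1$.

Finally, subadditivity and $h(1)\le1$ give $1/a(W)\le1+\mathbf 1_{\{W\ge1\}}/a(W-1)$. Hence $\mathbb Ea\cdot\mathbb E[1/a]\le\mathbb Ea+1\le2$. ∎

**Lemma 6.** *We have $\mathbb E[aZ]=1$ and $\mathbb E[aZ^2]=2\,\mathbb EZ-1<\infty$. Moreover, $\bar Z=Z\,\mathbb Ea$ satisfies $\mathbb E^{\rm tok}\bar Z=1$ and $\mathbb E^{\rm tok}\bar Z^2\le8$.*

*Proof.* At each request, $Y$ jumps to $0$ with probability $a$, and to $Z$ otherwise. For bounded $f$ with $f(0)=0$, stationarity gives
$$\mathbb E[af(Z)]=\mathbb E[f(Z)-f(Y)].\tag{9}$$
Put $Z_m=\min\{Z,m\}$ and take $f(z)=\min\{z,m\}^2$. Then $\mathbb E[aZ_m^2]\le2\,\mathbb EZ_m$. By Cauchy–Schwarz,
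$$(\mathbb EZ_m)^2\le\mathbb E[aZ_m^2]\,\mathbb E[1/a]\le2\,\mathbb EZ_m\,\mathbb E[1/a].$$
So $\mathbb EZ\le2\,\mathbb E[1/a]<\infty$. Monotone convergence extends (9) to $f(z)=z$ and $f(z)=z^2$, which gives the two identities.

Tokens are created with intensity $\lambda a$, so $\mathbb E^{\rm tok}f(Z)=\mathbb E[af(Z)]/\mathbb Ea$. Therefore $\mathbb E^{\rm tok}\bar Z=1$. By Lemma 5,
$$\mathbb E^{\rm tok}\bar Z^2=\mathbb Ea\cdot\mathbb E[aZ^2]\le4\,\mathbb Ea\cdot\mathbb E[1/a]\le8.\qquad∎$$

### E. Proof of Lemma 3

Call a response *open* until its covering token leaves the last real station. Let $\tilde N$ be the number of open responses. By Sec. IV-B, $N\le\tilde N$.

*1) Linear costs:* Here $a=1/(1+W)$ and $Y-W=Z-1/a$. Lemma 6 gives
$$\mathbb E[a(Y-W)]=0,\qquad \mathbb E[a(Y-W)^2]=w .$$
Using $1=a+aW$ and Cauchy–Schwarz,
$$\mathbb E[Y-W]=\mathbb E[aW(Y-W)]\le\sqrt{\mathbb E[aW^2]\cdot w}\le w .$$
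Thus $\mathbb EY\le2w$.

Tokens are created at rate $\lambda\mathbb Ea$, and each keeps $Z$ covered responses open for time $T$. Little's law and Lemmas 4 and 6 give
$$\mathbb E[\tilde N-Y]=\lambda\,\mathbb E^{\rm tok}[\bar ZT]\le\lambda\sqrt8\cdot\frac{\sqrt2\,d}{1-\theta}.$$
This proves (6).

*2) General costs, uncovered responses:* We show that $\mathbb Ec(Y)=O_k(w)$. Put $\kappa=(k+1)2^k$ and $H=h(W)$, so that $c(H)=W$ and $1-a=aH$.

Let $f(y)=yc(y)$. Assumption 1 gives $f(y)\ge(\frac y{y+1})^{k+1}f(y+1)$. Hence, for integers $y\ge0$,
$$f(y+1)-f(y)\le(k+1)c(y+1)\le\kappa\,(c(1)+c(y)).$$
Let $Y_m=\min\{Y,m\}$, $I_1=\mathbb E[aY_mc(Y_m)]$, and $I_2=\mathbb E[aHc(Y_m)]$. Both expectations are finite. Equation (9) can be rewritten as $\mathbb E[af(Y)]=\mathbb E[aH(f(Z)-f(Y))]$. Apply this to $f(\min\{\cdot,m\})$ and use $Hc(1)\le W$ to get
$$I_1\le\kappa(w+I_2).$$

If $Y_m\ge2\kappa H$, then $Hc(Y_m)\le Y_mc(Y_m)/(2\kappa)$. Otherwise $c(Y_m)\le(2\kappa)^kW$. Since $aH\le1$,
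$$I_2\le I_1/(2\kappa)+(2\kappa)^kw .$$
Hence $I_1$ and $I_2$ are $O_k(w)$. Because $Y_m$ is an integer and $c(0)=0$,
$$\mathbb Ec(Y_m)=\mathbb E[a(1+H)c(Y_m)]\le I_1+I_2 .$$
Now let $m\to\infty$.

*3) General costs, covered responses:* We use the distributional form of Little's law [23], which we derive for completeness. Let $A(u,v]$ count the requests in $(u,v]$, and let $\Delta(y)=c(y+1)-c(y)$.

Tokens of one type never overtake each other, so the open responses are always the most recent ones. Thus
$$c(\tilde N(t))=\sum_{i\text{ open at }t}\Delta(A(t_i,t]),$$
where $t_i$ is the creation time of response $i$. Let $\mathbb E^0$ be the Palm expectation for a typical response created at time 0. Suppose it is covered at time $\tau_0$ and stays open until $\tau=\tau_0+T$. Both are stopping times. Campbell's formula and the compensation formula for Poisson processes [20] give
$$\mathbb Ec(\tilde N)=\mathbb E^0\int_0^\tau\lambda\,\Delta(A(0,u])\,du=\mathbb E^0c(A(0,\tau]).$$
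The same argument gives $\mathbb Ec(Y)=\mathbb E^0c(A(0,\tau_0])$.

Each token covers $Z$ responses, and these share the interval $(\tau_0,\tau]$. Since $c(y+z)\le2^{k}(c(y)+c(z))$,
$$\mathbb Ec(\tilde N)\le2^{k}\Big(\mathbb Ec(Y)+\mathbb E^{\rm tok}\big[\bar Z\,c(A(0,T])\big]\Big).\tag{10}$$

It remains to bound the last term. Let $\varphi(y)=c(y)/y$, with $\varphi(0)=c(1)$. It is non-decreasing, and $\varphi(\beta y)\le\beta^{k-1}\varphi(y)$ for $\beta\ge1$. For integers $y\ge0$, Assumption 1 gives
$$\Delta(y)\le k\varphi(y+1)\le\kappa\varphi(y).$$
Distinguishing whether $y\ge2\kappa z$ shows that, for all $y,z\ge0$,
$$z\varphi(y)\le c(y)/(2\kappa)+(2\kappa)^{k-1}c(z).$$

Put $T_m=\min\{T,m\}$ and $X=A(0,T_m]$. The variable $\bar Z$ is known when the token is created. The compensation formula therefore gives
$$\begin{aligned}\mathbb E^{\rm tok}[\bar Zc(X)]&=\mathbb E^{\rm tok}\Big[\bar Z\int_0^{T_m}\lambda\,\Delta(A(0,u])\,du\Big]\\&\le\kappa\,\mathbb E^{\rm tok}[\bar Z\,\lambda T_m\,\varphi(X)]\\&\le\tfrac12\mathbb E^{\rm tok}[\bar Zc(X)]+\tfrac12(2\kappa)^k\,\mathbb E^{\rm tok}[\bar Zc(\lambda T)].\end{aligned}$$
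The left side is finite, since $X\le A(0,m]$. Rearranging and letting $m\to\infty$ yields
$$\mathbb E^{\rm tok}[\bar Zc(A(0,T])]\le(2\kappa)^k\,\mathbb E^{\rm tok}[\bar Zc(\lambda T)].$$

Let $v=\lambda d/(1-\theta)$. Then $c(\lambda T)\le c(v)\,(1+(\lambda T/v)^k)$. By Cauchy–Schwarz, Lemma 6, and Lemma 4 with $q=2k$,
$$\mathbb E^{\rm tok}[\bar Zc(\lambda T)]\le c(v)\Big(1+\sqrt{8\,\Gamma(2k+1)}\Big).$$
Together with (10) and part 2, this proves (5). ∎

### F. Proof of Theorem 3

By Lemma 1, it suffices to prove the bounds with $\Psi$. Let $(M_r)$ solve (2), and put $b_r=1+2M_r$. Apply Lemma 2 with $\xi_r=\lambda_r/b_r$. Since $\lambda_rd_r\le\sigma M_r$,
$$\sum_r\frac{\mathbb EV_r}{b_r}\le\Big(\sigma+\frac\sigma\theta\Big)\sum_r\frac{M_r}{b_r}+\frac\sigma\theta\,w.\tag{11}$$
Here $V_r=W_r(1+h_r(W_r-1))$, with $V_r=0$ when $W_r=0$. For linear costs, $V_r=W_r^2$.

*Part (a).* Take $\sigma=1-\delta=\theta^2$, so that $1-\theta\ge\delta/2$. Then (11) gives
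$$(1-\theta)w\le2\sum_rM_r+\sum_r\mathbb E[W_r-V_r/b_r].\tag{12}$$

For linear costs, $W_r-W_r^2/b_r\le b_r-1=2M_r$. Indeed, the left side is positive only if $1\le W_r<b_r$, and it is then at most $b_r-W_r$. So $(1-\theta)w\le4\Psi_\sigma$. By (6),
$$C_\theta\le2w+\frac{4\Psi_\sigma}{1-\theta}\le\frac{12\Psi_\sigma}{1-\theta}\le\frac{24}\delta\Psi_\sigma .$$

For general costs and $W_r\ge1$,
$$W_r-V_r/b_r=W_r\,(2M_r-h_r(W_r-1))/b_r .$$
This is positive only if $W_r<1+c_r(2M_r)$. It is therefore at most $2M_r+c_r(2M_r)$. Since $M_r\le c_r(M_r)$, (12) gives $(1-\theta)w\le(4+2^k)\Psi_\sigma$. Also,
$$c_r\big(\lambda_rd_r/(1-\theta)\big)\le(2/\delta)^kc_r(M_r).$$
Now apply (5).

*Part (b).* Take $\sigma=1$ and $\theta=1/2$. Since $M_r/b_r\le1/2$, (11) becomes
$$\sum_r\mathbb EV_r/b_r\le\tfrac32|\mathcal R|+2w.\tag{13}$$

For linear costs, put $b=\sum_rb_r=|\mathcal R|+2\Psi_1$. Cauchy–Schwarz gives $w^2\le2b\,(w+\frac34|\mathcal R|)$. Hence
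$$w\le2b+\tfrac34|\mathcal R|=4\Psi_1+\tfrac{11}4|\mathcal R| .$$
By (6), $C_{1/2}\le2w+8\Psi_1\le16\Psi_1+6|\mathcal R|$.

For general costs, $3W_r-V_r/b_r$ is positive only if $W_r<1+c_r(3b_r)$. It is therefore at most $3+3c_r(3b_r)$. Then (13) gives
$$w\le\tfrac92|\mathcal R|+3\sum_rc_r(3b_r).$$
Finally, $c_r(3b_r)\le9^k(c_r(1)+c_r(M_r))$ and $|\mathcal R|\le\sum_rc_r(1)$. Apply (5), with $c_r(2\lambda_rd_r)\le2^kc_r(M_r)$. ∎

### G. Proof of Theorem 4

Let $(M_r)$ solve (2) with $\sigma=1$. Splitting every link equally costs at most $|\mathcal R|\sum_r\lambda_rd_r\le|\mathcal R|\Psi_1$. The static rates $\mu_e^r=\lambda_r/(1+2M_r)$ are feasible by (2b), and cost at most $\ell(|\mathcal R|+2\Psi_1)$. Lemma 1 gives the upper bound.

For the lower bound, take a line of $\ell$ links of rate 1, with empty caches. Let $n=|\mathcal R|$ types cross all the links, each with $\lambda_r=1$. Then $\mathrm{OPT}_1\ge n\ell\ge|\mathcal R|$, and (1) gives $C_{\rm stat}=\ell n^2$.

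Apply Lemma 2 with $\sigma=1$, $\theta=1/2$, and $\xi_r=1/n$. It gives
$$\frac{w^2}{n^2}\le\frac1n\sum_r\mathbb EW_r^2\le3\ell+2w,$$
so $w\le2n^2+\frac32\ell$. By (6),
$$C_{1/2}\le4n^2+3\ell+8n\ell\le15\,n\max\{n,\ell\}.$$
Dividing $C_{\rm stat}$ by this bound completes the proof. ∎
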